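\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\ua}{\bar{\alpha}}

\begin{document}

\title{\LARGE\bf A short Lyapunov proof for approximate symbolic models\\ built with a control interface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Yu and Dimarogonas states that a continuous-time nonlinear system is approximately simulated by its state-space abstraction. It assumes a Lipschitz output map, an admissible control interface with a practical Lyapunov function, and an inequality relating the precision to the grid size and the Lyapunov data. We prove this theorem by observing that one scalar function starts nonpositive and never increases. No stability theorem, comparison lemma or class $\mathcal{KL}$ estimate is invoked. The proof covers the asymptotic and practical cases together, removes a subadditivity assumption, and replaces a sum in the error bound by a maximum. Inputs are allowed to be discontinuous, as in the authors' expanded version; an example shows that the theorem is otherwise false.
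\end{abstract}

\section{Introduction}

A symbolic model replaces the state space of a control system by a discrete set on which controllers can be synthesized \cite{Tab}. Approximate simulation \cite{GP07} quantifies the error incurred when such a controller is transferred to the original system. Constructions are available for incrementally stable systems \cite{PGT} and for incrementally forward complete systems \cite{ZPMT}. Both sample time as well as space.

Yu and Dimarogonas \cite{YD19} quantize only the state, and make the system follow its abstraction at all times through a control interface. Their main result derives approximate simulation from a Lyapunov function $V$. The asymptotic case $\dot V\le0$ is proved in \cite[Theorem 2]{YD19}. The practical case $\dot V\le-\gamma V+d$, which their application needs, is \cite[Theorem 3]{YD19}. It is stated without proof, under an additional subadditivity assumption. The only written proof of a practical case that we know is in the expanded version \cite{YD21}, which includes disturbances and has more conservative constants. That proof has three stages: an ultimate boundedness lemma resting on textbook results (cf.\ \cite[Lemma 4.4, Theorem 4.18]{Kha}), a practical stability theorem, and the simulation theorem itself.

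This paper proves the main result of \cite{YD19} in one step. Approximate simulation only requires the error to stay below a given level, so there is no need to estimate how the error decays. We read off a level $c$ from the desired precision and check that $e^{\gamma t}(V-c)$ cannot become positive. This simplifies the theory in two respects: 1) the intermediate stability results and the distinction between the two cases disappear, and 2) the initial error and the offset $d$ are never added, so subadditivity is not needed. The same lines give the error bound of \cite[Theorem 3.2]{YD21}.

The ingredients are classical. Bounding the output error by a maximum, through an invariant sublevel set, goes back to the hierarchical control of Girard and Pappas \cite{GP09}. A recent instance for linear systems, proved with the comparison lemma, is \cite[Theorem 4.2]{HLAZZ}. The factor $e^{\gamma t}$ is the usual integrating factor of Gronwall's inequality, and $V-c$ satisfies the exponential barrier condition of Kong et al.\ \cite[Theorem 1]{Kong}. Our contribution is the observation that this elementary device is all that the theorem of \cite{YD19} requires.

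Sections II and III fix the setting and contain no auxiliary results. Section IV gives the theorem and its proof. Section V treats incrementally quadratic systems, Section VI contains two examples, and Section VII concludes.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The class $\mathcal K_\infty$ consists of the increasing bijections of $[0,\infty[$ onto itself. The extreme eigenvalues of a symmetric matrix $P$ are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$. Theorem numbers in \cite{YD19,YD21} refer to the arXiv versions.

\subsection{System properties}

The concrete system is
\begin{equation}\label{sys}
\Sigma:\quad \dot x=f(x,u),\qquad y=h(x),
\end{equation}
where $U\subseteq\R^m$, the map $f:\R^n\times U\to\R^n$ is continuous, and $h:\R^n\to\R^l$. An input is a function $u:[0,\tau[\,\to U$. A trajectory is a locally absolutely continuous curve satisfying (\ref{sys}) almost everywhere. As in \cite{YD19}, it is assumed to be uniquely determined by its initial state and input.

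\begin{remark}\label{rem:cont}
Following \cite{YD21}, we do not require inputs to be continuous. The preliminaries of \cite{YD19} do mention continuity, but its proofs use the signal produced by the interface, which in general jumps with the quantized state. Example \ref{ex:cont} shows that Theorems 2 and 3 of \cite{YD19} would be false if continuity were enforced.
\end{remark}

\section{Control interfaces and Lyapunov functions}

We recall the construction of \cite{YD19}. For $\eta>0$, let $[\R^n]_\eta=(2\eta/\sqrt n)\,\mathbb Z^n$. Let $Q_\eta:\R^n\to[\R^n]_\eta$ round each coordinate to the nearest grid value, say upwards in case of a tie. Then
\begin{equation}\label{quant}
\|x-Q_\eta(x)\|\le\eta\qquad\text{for all }x\in\R^n.
\end{equation}
Given a set $U'\subseteq U$, the abstract system is
\begin{equation}\label{abs}
\Sigma':\quad \dot q=f(q,v),\quad q(0)\in[\R^n]_\eta,\quad y'=h(Q_\eta(q)).
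\end{equation}
Its discrete state is $Q_\eta(q)$. Its inputs $v$ take values in $U'$, and $q$ is understood to exist on the domain $\mathrm{dom}(v)$ of $v$. The set of initial pairs is
\[
\hat X_0=\{(x_0,q_0)\in\R^n\times[\R^n]_\eta:\ \|x_0-q_0\|\le\eta\}.
\]
A control interface is a map $u_v$ that drives $\Sigma$ by
\begin{equation}\label{int}
u(t)=u_v\big(v(t),x(t),Q_\eta(q(t))\big).
\end{equation}

\begin{definition}\label{def:adm}
The interface is \emph{admissible} if, for every initial pair in $\hat X_0$ and every abstract input $v$, equations (\ref{sys}), (\ref{abs}), (\ref{int}) have a solution $(x,q)$ on $\mathrm{dom}(v)$ with $u(t)\in U$ throughout. We call $(x,q)$ an \emph{interfaced pair}.
\end{definition}

The existence of these solutions is implicit in \cite[Definitions 3 and 6]{YD19}, which are phrased in terms of them. By uniqueness, $x$ is the trajectory of $\Sigma$ under the input (\ref{int}).

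\begin{definition}\label{def:lyap}
Let $\la,\ua\in\mathcal K_\infty$ and $\gamma,d\ge0$. A continuously differentiable $V:\R^n\times\R^n\to\R$ is a \emph{Lyapunov function with data} $(\la,\ua,\gamma,d)$ for an admissible interface if
\begin{equation}\label{sand}
\la(\|x-q\|)\le V(x,q)\le\ua(\|x-q\|)
\end{equation}
for all $x,q\in\R^n$, and, along every interfaced pair,
\begin{equation}\label{diss}
\frac{\partial V}{\partial x}f(x,u)+\frac{\partial V}{\partial q}f(q,v)\le-\gamma V+d.
\end{equation}
\end{definition}

The C-$\Omega$-GAS (asymptotic) Lyapunov functions of \cite{YD19} are the case $\gamma=d=0$. Its C-$\Omega$-GPS (practical) Lyapunov functions are the case $\gamma>0$, $d=\sigma(\|\omega\|_\infty)$, where $\sigma\in\mathcal K_\infty$ and $\|\omega\|_\infty$ is the supremum norm of a bounded function $\omega$.

\section{Symbolic models}

\begin{definition}[{\cite[Definition 7]{YD19}}]\label{def:sim}
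For $\varepsilon>0$, the system $\Sigma$ is \emph{$\varepsilon$-approximately simulated} by $\Sigma'$ if:
\begin{itemize}
\item[i)] every $x_0\in\R^n$ belongs to a pair $(x_0,q_0)\in\hat X_0$;
\item[ii)] for every $(x_0,q_0)\in\hat X_0$ and every abstract input $v$, there is an input $u$ of $\Sigma$ such that the trajectories from $x_0$ and $q_0$ satisfy $\|h(x(t))-h(Q_\eta(q(t)))\|\le\varepsilon$ on $\mathrm{dom}(v)$.
\end{itemize}
\end{definition}

\begin{assumption}\label{ass:lip}
There is $\rho>0$ with $\|h(x)-h(x')\|\le\rho\|x-x'\|$ for all $x,x'\in\R^n$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that an admissible interface has a Lyapunov function with data $(\la,\ua,\gamma,d)$, and that $r\ge0$ satisfies
\begin{equation}\label{cond}
\ua(\eta)\le\la(r),\qquad d\le\gamma\,\la(r).
\end{equation}
Then every interfaced pair satisfies
\begin{equation}\label{bound}
\|x(t)-Q_\eta(q(t))\|\le r+\eta\qquad\text{on }\mathrm{dom}(v).
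\end{equation}
If Assumption \ref{ass:lip} holds as well, then $\Sigma$ is $\varepsilon$-approximately simulated by $\Sigma'$ for every $\varepsilon\ge\rho(r+\eta)$.
\end{theorem}

\textbf{Proof:} Put $W(t)=V(x(t),q(t))$ and $c=\la(r)$. The function $e^{\gamma t}(W(t)-c)$ is locally absolutely continuous. It is nonpositive at $t=0$, since $W(0)\le\ua(\eta)\le c$. It is nonincreasing, since by (\ref{diss}) and (\ref{cond}) its derivative is almost everywhere
\[
e^{\gamma t}(\dot W+\gamma W-\gamma c)\le e^{\gamma t}(d-\gamma c)\le0.
\]
Hence $\la(\|x-q\|)\le W\le\la(r)$ at all times. Thus $\|x-q\|\le r$, and (\ref{quant}) gives (\ref{bound}). Under Assumption \ref{ass:lip}, item ii) of Definition \ref{def:sim} follows with the input (\ref{int}). Item i) holds with $q_0=Q_\eta(x_0)$. $\square$

The main result of \cite{YD19} is a special case.

\begin{corollary}[{\cite[Theorems 2 and 3]{YD19}}]\label{cor}
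Let Assumption \ref{ass:lip} hold, and let an admissible interface have a Lyapunov function with data $(\la,\ua,\gamma,d)$. Then $\Sigma$ is $\varepsilon$-approximately simulated by $\Sigma'$ in each of the following cases:
\begin{itemize}
\item[a)] $\gamma=d=0$ and $\la^{-1}(\ua(\eta))+\eta<\varepsilon/\rho$;
\item[b)] $\gamma>0$ and $\la^{-1}(\ua(\eta))+\eta<\varepsilon/\rho-\la^{-1}(d/\gamma)$.
\end{itemize}
\end{corollary}

\textbf{Proof:} The number $r=\varepsilon/\rho-\eta$ exceeds $\la^{-1}(\ua(\eta))$, and in case b) it also exceeds $\la^{-1}(d/\gamma)$. So (\ref{cond}) holds. $\square$

\begin{remark}
Theorem 3 of \cite{YD19} also assumes that $\la^{-1}$ is subadditive, and imposes a separate upper bound on the offset. Neither hypothesis was used. Moreover, for $\gamma>0$, the least $r$ in (\ref{cond}) gives the precision
\[
\varepsilon=\rho\Big(\eta+\max\big\{\la^{-1}(\ua(\eta)),\ \la^{-1}(d/\gamma)\big\}\Big),
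\]
with a maximum where b) has a sum. For $\gamma=d=0$, our argument reduces to the proof of \cite[Theorem 2]{YD19}. The simplification lies in the practical case, which now takes no more work than the asymptotic one.
\end{remark}

\begin{remark}
The stability property of \cite{YD19} is a by-product. Apart from forward completeness, C-$\Omega$-GPS requires that
\[
D(t)\le\beta(D(0),t)+\|\omega\|_\infty
\]
along interfaced pairs, for some class $\mathcal{KL}$ function $\beta$ and some bounded $\omega$. Here $D=\|x-Q_\eta(q)\|/\sqrt2$ is the distance from $(x,Q_\eta(q))$ to the diagonal $\Omega$ of $\R^{2n}$. For both kinds of Lyapunov function in \cite{YD19}, every large $r$ satisfies (\ref{cond}). Then (\ref{bound}) gives this estimate with a constant $\omega$, which proves \cite[Theorem 1]{YD19}. Since $D(0)\le\eta$, the estimate and Assumption \ref{ass:lip} in turn give approximate simulation with $\varepsilon=\sqrt2\rho(\beta(\eta,0)+\|\omega\|_\infty)$. This is the qualitative statement in the abstract of \cite{YD19}.
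\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main} uses the dynamics only through $\dot W\le-\gamma W+d$. It therefore applies unchanged in the setting of \cite{YD21}. There $f$, $V$ and the interface may depend on time, $\Sigma$ has a disturbance $w$, and $\gamma>0$. The offset is $d=d_1+d_2$, with $d_1=\sigma_1(\eta)$, $d_2=\sigma_2(\|w\|_\infty)$ and $\sigma_1,\sigma_2\in\mathcal K_\infty$. With $\kappa=\la^{-1}\circ\ua\circ\la^{-1}$, the hypothesis of \cite[Theorem 3.2]{YD21} reads
\[
\la^{-1}(\ua(\eta))+\kappa(4d_1/\gamma)+\kappa(4d_2/\gamma)<r:=\varepsilon/\rho-\eta.
\]
Since $\kappa\ge\la^{-1}$, it gives $\ua(\eta)<\la(r)$ and $d<\gamma\la(r)/2$, hence (\ref{cond}). The Lipschitz bound on $h$ is assumed there for points within a fixed positive distance of each other, which implies Assumption \ref{ass:lip} by subdividing segments. So the output error is at most $\varepsilon$ for each such disturbance, as asserted in \cite{YD21}.
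\end{remark}

\section{Applications}

We now derive the application given in \cite{YD19}. Consider
\begin{equation}\label{iq}
\dot x=Ax+Bu+E\varphi(x),\qquad y=Cx,
\end{equation}
where $C\ne0$ and $\varphi$ is a continuous function satisfying $\varphi(x)=p(C_qx+D_q\varphi(x))$ for a given nonlinearity $p$ and constant matrices $C_q,D_q$. A symmetric matrix $M$ is an \emph{incremental multiplier matrix} for $p$ \cite{AC} if its quadratic form is nonnegative on all vectors $(s-s',\,p(s)-p(s'))$.

\begin{assumption}\label{ass:lmi}
There are $P=P^T\succ0$, a matrix $L$, a number $\alpha>0$ and an incremental multiplier matrix $M$ for $p$ such that
\[
\begin{pmatrix}PA_c+A_c^TP+2\alpha P&PE\\E^TP&0\end{pmatrix}+N^TMN\preceq0,
\]
where $A_c=A+BL$ and $N=\left(\begin{smallmatrix}C_q&D_q\\0&I\end{smallmatrix}\right)$.
\end{assumption}

We use the interface $u=v+L(x-Q_\eta(q))$ of \cite{YD19}, and set
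\[
\hat L=L^TB^TPBL,\quad
K=\sqrt{\frac{\max\{\lambda_{\max}(P),\|\hat L\|/\alpha^2\}}{\lambda_{\min}(P)}}.
\]

\begin{theorem}\label{thm:iq}
Let Assumption \ref{ass:lmi} hold. Suppose that $U$ contains the closed ball of radius $\|L\|(1+K)\eta$ about each point of $U'$, which is automatic if $U=\R^m$. Then the interface is admissible, and (\ref{iq}) is $\varepsilon$-approximately simulated by its abstraction whenever
\begin{equation}\label{grid}
\|C\|(1+K)\eta\le\varepsilon.
\end{equation}
\end{theorem}

\textbf{Proof:} Disregard the input constraint at first. Given $v$ and $q$, Carath\'eodory's existence theorem provides a maximal closed-loop solution $x$. Put $\delta=x-q$, $\Delta=\varphi(x)-\varphi(q)$, $z=q-Q_\eta(q)$ and $V=\delta^TP\delta$, so that
\[
\dot\delta=A_c\delta+E\Delta+BLz.
\]
Evaluate the inequality of Assumption \ref{ass:lmi} on $(\delta,\Delta)$. The term containing $M$ is nonnegative, so $2\delta^TP(A_c\delta+E\Delta)\le-2\alpha V$. Also $2\delta^TPBLz\le\alpha V+z^T\hat Lz/\alpha$. Hence
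\[
\dot V\le-\alpha V+\|\hat L\|\eta^2/\alpha.
\]
With $\la(s)=\lambda_{\min}(P)s^2$ and $\ua(s)=\lambda_{\max}(P)s^2$, condition (\ref{cond}) holds for $r=K\eta$. The proof of Theorem \ref{thm:main} gives $\|x-q\|\le K\eta$ as long as $x$ exists, so $x$ exists on all of $\mathrm{dom}(v)$. It follows that $\|u-v\|\le\|L\|(1+K)\eta$, so $u(t)\in U$. The interface is therefore admissible, and Theorem \ref{thm:main} applies with $\rho=\|C\|$. $\square$

\begin{remark}
The condition in \cite[Theorem 4]{YD19} is (\ref{grid}) with $K$ replaced by $K_a$, where $0<a<2\alpha$ and
\[
K_a^2=\frac{1}{\lambda_{\min}(P)}\Big(\lambda_{\max}(P)+\frac{\|\hat L\|}{a(2\alpha-a)}\Big).
\]
Since $a(2\alpha-a)\le\alpha^2$, we have $K\le K_a$, strictly if $\hat L\ne0$. Thus Theorem \ref{thm:iq} contains that result and its extension to constrained inputs in \cite[Section V]{YD19}.
\end{remark}

\section{Examples}

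\begin{example}
The system simulated in \cite{YD19} is $\dot x=Ax+2\sin x+u$, $y=x$, with $A=\mathrm{diag}(0.15,0.5)$ and $U=\R^2$. It has the form (\ref{iq}) with $B=C=E=C_q=I$, $D_q=0$ and $p(s)=2\sin s$ componentwise. Keep the values $P=I$, $L=-5I$, $\alpha=2.4$ used there, and take $M=\mathrm{diag}(2I,-I/2)$. By a Schur complement, Assumption \ref{ass:lmi} reduces to $2A+(2\alpha-6)I\preceq0$, which holds. Here $K=25/12$. For $\varepsilon=0.5$, Theorem \ref{thm:iq} allows $\eta\le6/37\approx0.162$, whereas the best $K_a$ allows about $0.151$.
\end{example}

The second example justifies Remark \ref{rem:cont}.

\begin{example}\label{ex:cont}
Let $n=3$ and $\eta=\sqrt3/2$, so that the grid is $\mathbb Z^3$. Take $U=\{-1,1\}$, $U'=\{1\}$, $h(x)=x$ and
\[
f(x,u)=\big(1,\ 0,\ \max\{0,ux_1\}\sin(\pi x_2)\big).
\]
Let the interface return $-1$ if $x_1>0$ and $1$ otherwise. Along every interfaced pair, $ux_1\le0$ and $q_2\in\mathbb Z$, so $\dot x=\dot q=(1,0,0)$. Thus $V=\|x-q\|^2$ is constant and at most $\eta^2$. It is a Lyapunov function with $\la(s)=\ua(s)=s^2$, both for $(\gamma,d)=(0,0)$ and for $(\gamma,d)=(1,\eta^2)$. Since $3\eta<3$ and the square root is subadditive, the hypotheses of \cite[Theorems 2 and 3]{YD19} hold with $\rho=1$ and $\varepsilon=3$.

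Now take $x_0=(-3,\frac12,0)$, $q_0=(-3,1,0)$ and $v\equiv1$ on $[0,7[$. A continuous input with values in $U$ is constant, and either constant gives $x_3(6)=9/2$. The third coordinate of the abstract state is always $0$. So no continuous input achieves the precision $3$.
\end{example}

\section{Conclusion}

For a system with a Lipschitz output map and an admissible interface with a Lyapunov function, the approximate simulation theorem of Yu and Dimarogonas follows from the monotonicity of $e^{\gamma t}(V-\la(r))$. The initial error and the offset only have to satisfy the two separate inequalities (\ref{cond}). This removes the intermediate stability analysis and the subadditivity assumption, and it allows a grid at least as coarse as the original conditions do.

\end{document}
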